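\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathbf{1}}
\newcommand{\bi}{\mathsf{i}}
\newcommand{\bh}{\mathsf{h}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sinc}{sinc}
\allowdisplaybreaks

\title{\bf Sharp Limits on Long-Distance Independence and Prediction for Planar Cauchy Convolution Processes with an Exponential Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Cauchy convolution process with a compactly supported kernel is independent beyond a fixed distance. We determine how much of this property survives for the exponential kernel in the plane. For two networks of at most $d$ stations, each contained in a unit disc, we show that the range of dependence, measured in total variation and maximized over the station locations, is of exact order $\sqrt{\log d}$. For the extreme-value limit of the process, this range is bounded. We also find the optimal error for predicting the process, with known kernel, at distance $\delta\geq2$ from the center of one such network. It is of order $\min\{1,(\delta^2/\log d)^3\}$, uniformly in $d$ and $\delta$. The lower bound holds for every predictor and every non-random placement of the stations. The upper bound is attained on a regular grid by a nonlinear predictor, even with independent Gaussian measurement errors. The constants depend on the kernel, the measurement error variance and the probability level.
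\end{abstract}

\noindent{\bf Keywords:} Absolute regularity; Copula; Kernel convolution process; Range of dependence; Spatial prediction; Stable random field

\section{Introduction}\label{sec:intro}

Environmental risk is often assessed over domains so large that distant monitoring networks should carry no information about each other, although neighboring stations experience extremes together. A spatial model for such data needs tail dependence at short distances and independence at long distances. The second requirement concerns the joint distribution of whole networks, but it is usually checked on pairs of sites.

Process convolutions \citep{Higdon2002} offer a convenient way to meet both requirements. \citet{KH2021} proposed to convolve a kernel with Cauchy noise. They showed that the extreme-value limit is a moving maximum process, and that a kernel supported on a disc of radius $r$ gives exact independence beyond distance $2r$. From pairwise summaries, they also argued that the range of dependence in the bulk of such a process is tied to the range in the tails. In their temperature application, the estimated kernel of the Cauchy component was practically equal to the exponential kernel, a boundary case of their compactly supported family, and they reported an effective tail dependence range for it. This raises the question of how far long-distance independence extends to that kernel. They further listed conditional simulation as an open problem, which raises the question of how concentrated the conditional distribution at a distant site is.

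Existing results do not give the answers. Infinitely divisible moving average fields are mixing in the ergodic sense \citep{PV2019}, a statement about a fixed number of sites. Exponential kernels also generate the fields of \citet{BM2017}, for which \citet{CSS2022} obtained exponentially decaying weak dependence coefficients under moment conditions. These coefficients involve Lipschitz test functions, and \citet{Kurisu2022} points out that the classical mixing coefficients of such fields are hard to compute. For max-stable processes, on the other hand, total variation bounds are available \citep{DEM2012}. Regarding prediction, \citet{KSS2013} studied linear predictors for stable fields of index greater than one, and \citet{BA2026} showed that kriging is asymptotically optimal within the sampled region for many transformed Gaussian fields. We know of no earlier matching bounds, in terms of distance and number of stations, for nonlinear extrapolation of a stable field.

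In this paper, we answer both questions up to constant factors for the process
\begin{equation}\label{eq:model}
Z(s)=\int_{\R^2}k(s-y)\,W(\dd y),\qquad k(x)=e^{-\xi|x|},\qquad s\in\R^2,
\end{equation}
where $\xi>0$ and $W$ is Cauchy noise. A network of $d$ stations in a unit disc can almost determine the process out to a distance of order $\sqrt{\log d}$. Beyond a larger multiple of $\sqrt{\log d}$, any two such networks are almost independent. The best prediction error at distance $\delta\geq2$ is of order $\min\{1,(\delta^2/\log d)^3\}$.

The square root may be unexpected. With $d$ stations, the influence of distant noise can be measured to within a negative power of $d$, and a jump of $W$ at distance $\delta$ leaves a trace of size $e^{-\xi\delta}$. This suggests a range of order $\log d$. The true range is much shorter, because the noise at intermediate distances masks the trace. The main step of our proof quantifies this effect, for arbitrary station locations, through a growth inequality for linear combinations of kernels.

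That distant noise is visible at all is a consequence of a known phenomenon. Convolution with $k$ inverts a multiple of $(\xi^2-\Delta)^{3/2}$, and such fractional operators are antilocal \citep{SG1965,GSU2020}. For the fractional Laplacian on fixed domains, \citet{RS2020} proved logarithmic stability, and \citet{RS2018} showed that a logarithm cannot be avoided. Our upper bound on the prediction error follows their strategy of duality and propagation of smallness in an additional variable, a device going back to \citet{CS2007}. Our contribution is the exact joint dependence on $d$ and $\delta$, including the statistical lower bound and the independence beyond distance $\sqrt{\log d}$.

Section~\ref{sec:model} gives the range of dependence and compares it with that of the extreme-value limit. Section~\ref{sec:inference} gives the optimal prediction error and describes a predictor that attains it. Section~\ref{sec:conc} discusses limitations. The propositions are proved in the Appendix.

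\section{Modeling}\label{sec:model}

\subsection{Cauchy convolution processes and their range of dependence}

The noise $W$ in \eqref{eq:model} is independently scattered, and $W(f)=\int f\,\dd W$ has the centered Cauchy distribution with scale $\|f\|_1$. We write $k_s=k(s-\cdot)$, so that $Z(s)=W(k_s)$. A \emph{$d$-network centered at $s$} is a non-random set of at most $d$ sites in the closed unit disc around $s$. Since $\xi$ is arbitrary, the unit radius only fixes the unit of length.

For random vectors $X$ and $X'$, let $\beta(X,X')\in[0,1]$ be the total variation distance between their joint law and the product of their laws. This is the coefficient of absolute regularity. It is unchanged by strictly increasing marginal transformations, so it is a property of the copula. Let $\beta_d(\delta)$ be the supremum of $\beta(X,X')$ when $X$ and $X'$ are the values of $Z$ on two $d$-networks whose centers are at distance $\delta$.

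\begin{prop}[Range of dependence between two networks]\label{prop:range}
Consider the process \eqref{eq:model}, and let $0<\varepsilon<1/2$. There are constants $c,C>0$, depending only on $\xi$ and $\varepsilon$, such that for all $d\geq2$:
\begin{enumerate}
\item[(i)] $\beta_d(\delta)\leq\varepsilon$ whenever $\delta\geq C\sqrt{\log d}$;
\item[(ii)] $\beta_d(\delta)\geq1-\varepsilon$ whenever $2\leq\delta\leq c\sqrt{\log d}$.
\end{enumerate}
In (ii), one network may be taken to be a regular grid and the other to consist of its center alone.
\end{prop}

With a kernel supported on a disc of radius $r$, the corresponding coefficient vanishes for $\delta\geq2r+2$ and all $d$. Part~(i) is the substitute for this property under the exponential kernel. Part~(ii) shows that the distance in (i) can be improved by at most a constant factor.

\subsection{Comparison with the extreme-value limit}

The tail dependence coefficient of $Z$ at distance $\delta$ is $\lambda(\delta)=2\|k\|_1^{-1}\int_{y_1>\delta/2}k(y)\,\dd y$ \citep{KH2021}, which decays exponentially. In the extreme-value limit, this pairwise coefficient does control whole networks. The next example is a simple instance of the bounds of \citet{DEM2012}.

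\begin{example}[Moving maximum limit]\label{ex:ev}
Let $Z_{\rm EV}$ be the moving maximum process with kernel $k/\|k\|_1$, and let $|s|=\delta$. Split its Poisson points along the bisector of $0$ and $s$. Then $Z_{\rm EV}=\max(Z^-,Z^+)$ with independent $Z^\pm$, where $Z^-(0)$ and $Z^+(0)$ are Fr\'echet variables with scales $1-\lambda(\delta)/2$ and $\lambda(\delta)/2$. On the unit disc, each process is within a factor $e^{\xi}$ of its value at $0$. Hence $Z_{\rm EV}=Z^-$ on this disc unless $Z^+(0)>e^{-2\xi}Z^-(0)$, an event of probability at most $e^{2\xi}\lambda(\delta)/2$. The same argument applies around $s$. The analogue of $\beta_d(\delta)$ for $Z_{\rm EV}$ is therefore at most $3e^{2\xi}\lambda(\delta)$, for every $d$.
\end{example}

Thus, for networks, the ratio of the range of $Z$ to the range of its extreme-value limit is unbounded, although both processes are governed by the same kernel.

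\section{Inference}\label{sec:inference}

\subsection{General setting and optimal prediction error}

We observe $Y_j=Z(s_j)+\tau U_j$ at the sites $s_j$ of a $d$-network centered at the origin. Here $\tau\geq0$ allows for a nugget effect, and the $U_j$ are independent standard normal variables, independent of $W$. A predictor of $Z(s)$ is any measurable function $\widehat Z$ of the observations. It may depend on the sites and on the model, which is taken as known. Define
$$
e_d(\delta)=\min\left\{1,\left({\delta^2\over\log d}\right)^3\right\}.
$$

\begin{prop}[Optimal prediction error at a distant site]\label{prop:pred}
Consider the process \eqref{eq:model}, and let $0<\varepsilon<1/2$. There are constants $c,C>0$, depending only on $\xi$, $\tau$ and $\varepsilon$, such that for all $d\geq2$ and all $s\in\R^2$ with $|s|=\delta\geq2$:
\begin{enumerate}
\item[(i)] every predictor based on any $d$-network centered at the origin satisfies
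$$\Pr\{|\widehat Z-Z(s)|\leq c\,e_d(\delta)\}\leq\varepsilon;$$
\item[(ii)] some predictor based on a regular grid of at most $d$ sites in the unit disc satisfies
$$\Pr\{|\widehat Z-Z(s)|\leq C\,e_d(\delta)\}\geq1-\varepsilon.$$
\end{enumerate}
\end{prop}

Solving for $d$ gives the cost of a prescribed accuracy.

\begin{corol}[Number of stations]
In the setting of Proposition~\ref{prop:pred}, let $d^*$ be the least number of stations in the unit disc from which $Z(s)$ can be predicted to within $a$ with probability at least $1-\varepsilon$. There are $a_0,c,C>0$, depending only on $\xi$, $\tau$ and $\varepsilon$, such that
$$c\,\delta^2a^{-1/3}\leq\log d^*\leq C\,\delta^2a^{-1/3},\qquad 0<a\leq a_0,\quad\delta\geq2.$$
\end{corol}

The Fourier transform of $k$ at $\nu\in\R^2$ is $2\pi\xi(\xi^2+|\nu|^2)^{-3/2}$. For $\Psi\in C_c^\infty(\R^2)$, we therefore have
\begin{equation}\label{eq:L}
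k*L\Psi=\Psi,\qquad\text{where }L\Psi=(2\pi\xi)^{-2}\,k*(\xi^2-\Delta)^3\Psi.
\end{equation}
This identity shows that part~(ii) needs both a nonlinear predictor and non-Gaussian noise.

\begin{example}[Linear predictors and Gaussian noise]
Let $\tau=0$, and let $\Psi$ be a translate of a fixed smooth function, supported in the open unit disc around $s$, with $\Psi(s)=1$. For any $p=\sum_j\phi_jk_{s_j}$, \eqref{eq:L} gives $\int(k_s-p)L\Psi=1$. Hence $\|k_s-p\|_1\geq1/\|L\Psi\|_\infty$, and the error of every linear predictor has Cauchy scale bounded below, uniformly in $d$ and $\delta\geq2$. Likewise $\|k_s-p\|_2\geq1/\|L\Psi\|_2$. If $W$ were Gaussian white noise, the conditional variance of $Z(s)$ would thus be bounded below.
\end{example}

\subsection{A predictor attaining the optimal error}\label{subsec:predictor}

Let $S=[-1/2,1/2]^2$ and $I=[-1/4,1/4]^2$. Divide $S$ into $\lfloor\sqrt d\rfloor^2$ equal squares $S_j$ and put a station at the center of each. For a bounded function $g$ vanishing outside $S$, the statistic $Y(g)=\sum_jY_j\int_{S_j}g$ approximates $W(k*g)$.

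In a first step, we recover the larger jumps of $W$ in $I$. Divide $I$ into squares $Q$ with centers $y_Q$ and side $h=1/(2\lceil d^{1/30}\rceil)$. Choose smooth functions $0\leq\Psi_Q\leq\ii_Q$, with a transition layer of width of order $h^2$, so that $\|\ii_Q-\Psi_Q\|_1=O(h^3)$ and $\|\Psi_Q\|_{C^6}=O(h^{-12})$. Set
$$
\widehat X_Q=Y(\ii_SL\Psi_Q),\qquad T(f)=\sum_Qf(y_Q)\,\eta(\widehat X_Q),\qquad\eta(x)={\rm sign}(x)(|x|-\sqrt h)_+.
$$
The soft threshold $\eta$ removes the smooth error caused by not observing $Z$ outside $S$. As a result, $T(f)$ estimates $W(f\ii_I)$ to within a negative power of $d$ (Lemma~\ref{lem:local}).

In a second step, we choose $g$ so that $k*g$ is close to $k_s$ outside $I$, using Lemma~\ref{lem:cont} with $m=(\log d)/240$. The discrepancy inside $I$ is not small, but the first step allows us to correct for it. The predictor is
\begin{equation}\label{eq:predictor}
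\widehat Z=Y(g)+T(k_s-k*g).
\end{equation}

\section{Concluding Remarks}\label{sec:conc}

For the planar Cauchy convolution process with an exponential kernel, we have determined the order of the range of dependence between networks in unit discs, and the order of the optimal prediction error outside such a network. Pairwise summaries and the extreme-value limit both suggest a range that does not depend on the number of stations. The actual range grows with this number, but only like $\sqrt{\log d}$.

The constants have not been optimized, so the results describe orders of growth and give no numerical range for a particular dataset. The proofs use the exponential kernel and the dimension two in an essential way. They do not cover the sum of a Cauchy convolution process and a spatially correlated Gaussian process, which is the model that \citet{KH2021} preferred for their data. It would be interesting to find the corresponding rates for powered exponential kernels, for networks whose diameter grows with $d$, and for stations that are placed adaptively.

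\appendix
\section{Proofs}

Positive constants $c,C$ may change from line to line and depend only on $\xi,\tau,\varepsilon$, unless stated otherwise. ``With high probability'' means with probability at least $1-C_0\varepsilon$ for an absolute constant $C_0$; the propositions follow on rescaling $\varepsilon$. We write $\D(y,r)=\{z\in\mathbb C^2:|z-y|_\infty\leq r\}$. We repeatedly use the two-constants theorem \citep[Chapter~4]{Ransford1995}: a nonpositive subharmonic function whose boundary values are at most $-M$ on part of the boundary is at most $-M$ times the harmonic measure of that part.

We also use the conditionally Gaussian representation of stable noise \citep[Chapter~3]{ST1994}. Let $\Pi=\{(J_i,x_i)\}$ be a Poisson process on $(0,\infty)\times\R^2$ with intensity $\sqrt{2/\pi}\,J^{-2}\,\dd J\,\dd x$, and let $G,G_1,G_2,\ldots$ be independent standard normal variables, independent of $\Pi$. Put
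$$\langle f,g\rangle_\Pi=\sum_iJ_i^2f(x_i)g(x_i),\qquad\|f\|_\Pi^2=\langle f,f\rangle_\Pi.$$
The Laplace functional of $\Pi$ gives $\mathrm E\exp(-t^2\|f\|_\Pi^2/2)=\exp(-|t|\,\|f\|_1)$. Thus
\begin{equation}\label{eq:levy}
\|f\|_\Pi\text{ has the law of }\|f\|_1/|G|,
\end{equation}
and we may take $W(f)=\sum_iG_iJ_if(x_i)$. Given $\Pi$, the variables $W(f)$ are jointly centered Gaussian with covariance $\langle\cdot,\cdot\rangle_\Pi$.

\subsection{Limits on what a network can see}

The first two lemmas adapt standard arguments, namely the Cauchy subspace embedding of \citet{SW2011} and the sampling argument of \citet{Beurling1966}.

\begin{lemma}[Sampling a subspace]\label{lem:subspace}
Let $\VV$ be an $n$-dimensional space of continuous integrable functions. With high probability, $\|f\|_1\leq Cn\|f\|_\Pi$ for all $f\in\VV$.
\end{lemma}

\begin{proof}
By Auerbach's lemma, $\VV$ has a basis with $\|f_j\|_1=1$ in which every coefficient of $f$ is at most $\|f\|_1$ in modulus. By \eqref{eq:levy}, $\max_j\|f_j\|_\Pi\leq n/\varepsilon$ with high probability, and then $\|f\|_\Pi\leq n^2\|f\|_1/\varepsilon$ on $\VV$. The $L^1$ unit sphere of $\VV$ has a net of mesh $\varepsilon/(2Kn^3)$ with at most $(6Kn^3/\varepsilon)^n$ elements. Each element satisfies $\|f\|_\Pi\geq1/(Kn)$, except with probability $\Pr(|G|>Kn)\leq e^{-K^2n^2/2}$. For $K=K(\varepsilon)$ large, a union bound gives $\|f\|_\Pi\geq1/(2Kn)$ on the whole sphere with high probability.
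\end{proof}

\begin{lemma}[Sampling a holomorphic function]\label{lem:sampling}
Let $A\geq1$ and $m\geq8$, and let $P$ be holomorphic on $\D(0,m)$ with $|P|\leq e^{Am}$. Suppose that every point of $[-m/4,m/4]^2$ is within $1/(100A)$, in maximum norm, of a real point $z$ with $|P(z)|\leq1+|z|$. Then $|P|$ is bounded on $\D(0,1)$ by a constant depending only on $A$.
\end{lemma}

\begin{proof}
Let $M=\lceil2Am\rceil\leq3Am$, and let $P_M$ be the Taylor polynomial of total degree $M$. The homogeneous part of degree $j$ is at most $e^{Am}(|z|_\infty/m)^j$ in modulus. Hence $|P-P_M|\leq e^{Am}2^{-M}\leq1$ on $\D(0,m/2)$, and $|P_M(z)|\leq2e^{Am}(4|z|_\infty/m)^M$ for $|z|_\infty\geq m/4$. With $\sinc t=\sin(t)/t$, put
$$w(t)=\sinc(t)\sinc(8t/m)^M,\qquad H(z)=P_M(z)w(z_1)w(z_2).$$
Then $H$ is entire, of exponential type at most $25A$ in each variable. We have $|H|\leq2$ at real points with $|z|_\infty\geq m/4$, and $|H|\leq4$ at the points in the hypothesis. Let $H^*=\sup_{\R^2}|H|<\infty$. Bernstein's inequality bounds both partial derivatives on $\R^2$ by $25AH^*$, so $H^*\leq4+H^*/2$. Thus $H^*\leq8$, and $|H|\leq8e^{50A}$ on $\D(0,1)$ by the Phragm\'en--Lindel\"of principle. Finally, $|\sinc t|\geq e^{-|t|^2}$ for complex $|t|\leq1$, so $|w(t)|\geq e^{-25A}$ there.
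\end{proof}

The next lemma is the masking inequality. A combination of kernels may be exponentially large near the stations, but if it is moderate at intermediate distances, then it is small further out.

\begin{lemma}[Growth of linear combinations of kernels]\label{lem:growth}
Let $N\geq1$, and let $p=\sum_j\phi_jk_{s_j}$ be a finite sum with $|s_j|\leq1$ and $\|p\|_1\leq e^N$. With constants depending only on $\xi$:
\begin{enumerate}
\item[(a)] for real $|y|\geq2$, $p$ extends holomorphically to $\D(y,1/10)$, with $|p|\leq Ce^N$.
\end{enumerate}
If moreover $8\leq R\leq\sqrt N$ and $|p(y)|\leq e^{\sqrt N}$ for $2\leq|y|\leq R$, then:
\begin{enumerate}
\item[(b)] $|p(y)|\leq\exp(CN/R-\xi|y|)$ for real $|y|\geq R$;
\item[(c)] for real $|s|=5R$, $p$ extends holomorphically to $\D(s,cR)$, with $|p|\leq\exp(CN/R)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\chi$ be a smooth function equal to $1$ on the unit disc and supported in $\{|x|<5/4\}$. For $\Psi$ smooth on $\{|x|\leq5/4\}$, \eqref{eq:L} gives
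\begin{equation}\label{eq:coef}
\Big|\sum_j\phi_j\Psi(s_j)\Big|=\Big|\int p\,L(\chi\Psi)\Big|\leq Ce^N\|\Psi\|_{C^6(|x|\leq5/4)}.
\end{equation}
For $z\in\D(y,1/10)$ and $|x|\leq5/4$, the number $q=(z_1-x_1)^2+(z_2-x_2)^2$ satisfies $\re q\geq|y-x|^2/2$. Taking $\Psi(x)=\exp(-\xi\sqrt q)$ proves (a).

\smallskip
\emph{Proof of (b).} Fix $\omega=(\cos\theta,\sin\theta)$. For $\zeta\in\mathbb C$ with $|\zeta|>|x|$, let $\varrho(\zeta,x)$ be the square root of $\zeta^2-2\zeta\,\omega\cdot x+|x|^2$ that behaves like $\zeta$ at infinity. It is single-valued, because both zeros of the radicand have modulus $|x|$. The function $\varrho-\zeta$ is holomorphic at $\zeta=\infty$, and it is bounded together with its $x$-derivatives up to order six for $|\zeta|\geq2$ and $|x|\leq5/4$. Define
$$a_\pm(\zeta)=\sum_j\phi_j\exp[\mp\xi\{\varrho(\zeta,s_j)-\zeta\}].$$
These functions are holomorphic on $\{|\zeta|>1\}\cup\{\infty\}$, and $|a_\pm|\leq Ce^N$ for $|\zeta|\geq2$ by \eqref{eq:coef}. For $r>1$,
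\begin{equation}\label{eq:rays}
p(r\omega)=e^{-\xi r}a_+(r),\qquad p(-r\omega)=e^{-\xi r}a_-(-r).
\end{equation}
The two functions are linked by the fact that
$$E(\zeta)=e^{-\xi\zeta}a_+(\zeta)+e^{\xi\zeta}a_-(\zeta)=2\sum_j\phi_j\cosh\{\xi\varrho(\zeta,s_j)\}$$
is entire, since $\cosh$ is even and $\varrho^2$ is a polynomial.

Let $\Lambda\geq0$ be the least number with $|a_+|,|a_-|\leq e^\Lambda$ on $|\zeta|=R$. By the maximum principle, the same bounds hold for $|\zeta|\geq R$, and $|E|\leq2e^{\xi R+\Lambda}$ for $|\zeta|\leq R$. Put $b=\xi R+\sqrt N+\log3$, which is at most $CN/R$. For $2\leq r\leq R$, \eqref{eq:rays} gives
$$|a_+(r)|\leq e^b,\qquad|a_+(-r)|=e^{-\xi r}|E(-r)-p(-r\omega)|\leq e^{b+\Lambda}.$$
So, on $|\zeta|\geq2$, the subharmonic function $u=\log|a_+|-b-\Lambda$ satisfies $u\leq CN$ everywhere, $u\leq0$ on the real axis, and $u\leq-\Lambda$ on $[2,R]$.

In $\{|\zeta|>2,\ \im\zeta>0\}$, the semicircle has harmonic measure $(2/\pi)\arg\{(\zeta-2)/(\zeta+2)\}\leq C/|\zeta|$. The lower half-plane is symmetric, so $u\leq CN/R$ for $|\zeta|\geq R/4$. Now consider $\{|\zeta|>R/4\}\cup\{\infty\}$ slit along $[R/4,R/2]$. By scaling, the harmonic measure of the slit is at least an absolute constant $c\in(0,1)$ on $|\zeta|=R$. The two-constants theorem yields
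$$\log|a_+|\leq CN/R+(1-c)\Lambda\qquad\text{on }|\zeta|=R.$$
Replacing $(\zeta,\omega)$ by $(-\zeta,-\omega)$ interchanges $a_+$ and $a_-$, so the same bound holds for $a_-$. Therefore $\Lambda\leq CN/R$, uniformly in $\theta$, and (b) follows from \eqref{eq:rays}.

\smallskip
\emph{Proof of (c).} It remains to make the angle $\theta$ complex. For $l\geq0$, consider the following multiples of modified Bessel functions of half-integer order:
$$
\bi_l(z)=z^l\sum_{j\geq0}{(z^2/2)^j\over j!\,(2l+2j+1)!!},\qquad
\bh_l(z)=e^{-z}\sum_{j=0}^l{(l+j)!\over j!\,(l-j)!\,(2z)^j}.
$$
Termwise comparison with the exponential series gives $|\bi_l(z)|\leq|z|^le^{|z|}/(2l+1)!!$ and $|\bh_l(z)|\leq(2l-1)!!\,|z|^{-l}e^{2|z|}$. Hence
\begin{equation}\label{eq:bessel}
(2l+1)|\bi_l(z)\bh_l(z')|\leq|z/z'|^le^{|z|+2|z'|}.
\end{equation}
Both $z\bi_l(z)$ and $\bh_l(z)$ solve $f''=\{1+l(l+1)/z^2\}f$. For $l\neq l'$, the function $\bi_l\bh_{l'}/z$ is thus a multiple of the derivative of a single-valued Wronskian. Together with the residue for $l=l'$, this gives
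\begin{equation}\label{eq:biorth}
{2l+1\over2\pi\mathrm i}\oint\bi_l(z)\bh_{l'}(z){\dd z\over z}=\ii(l=l').
\end{equation}

Let $P_l$ be the Legendre polynomials, and let $w=(u^2+v^2-2uvt)^{1/2}$ with $0\leq v<u$ and $|t|\leq1$. The addition theorem \citep[Section~10.60]{NIST} states that $ue^{-w}/w=\sum_l(2l+1)\bi_l(v)\bh_l(u)P_l(t)$. As $\partial_te^{-w}=uve^{-w}/w$, integration gives
$$e^{-w}=e^v\bh_0(u)-v\sum_l(2l+1)\bi_l(v)\bh_l(u)\int_t^1P_l(t')\,\dd t'.$$
Take $u=\xi\zeta$, $v=\xi|s_j|$ and $t=\cos(\theta-\arg s_j)$, multiply by $\phi_j$, and sum over $j$. We obtain
\begin{equation}\label{eq:multipole}
e^{-\xi\zeta}a_+(\zeta)=\sum_lc_l(\theta)\bh_l(\xi\zeta),
\end{equation}
where $c_l$ is a trigonometric polynomial of degree at most $l+1$. By \eqref{eq:bessel}, the series converges locally uniformly for $|\zeta|>1$, so the identity extends from real to complex $\zeta$. Extract $c_l(\theta)$ by applying \eqref{eq:biorth} on $|\zeta|=R$. From \eqref{eq:bessel}, $\Lambda\leq CN/R$ and $R\leq N/R$, we get
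$$|c_l(\theta)\bh_l(\xi\zeta)|\leq4^{-l}e^{CN/R},\qquad\theta\in\R,\quad4R\leq|\zeta|\leq6R.$$
For $|\im\theta|\leq1$, the bound on a trigonometric polynomial of degree $l+1$ increases by a factor of at most $e^{l+1}$. Since $e<4$, the series \eqref{eq:multipole} is holomorphic in $(\zeta,\theta)$ on this region and bounded by $e^{CN/R}$. It extends $p$ in polar coordinates. Polar coordinates are locally biholomorphic, so by scaling they cover $\D(s,cR)$ for an absolute constant $c$.
\end{proof}

\begin{lemma}[The noise enforces the hypotheses of Lemma~\ref{lem:growth}]\label{lem:event}
There is a constant $N_0$ with the following property. Let $d\geq2$ and $N\geq N_0\log d$, and let $\VV$ be the span of the $k_{s_j}$ for a $d$-network centered at the origin. With high probability, every $p\in\VV$ with $\|p\|_\Pi\leq N$ satisfies $\|p\|_1\leq e^N$, and $|p(y)|\leq e^{\sqrt N}$ for $2\leq|y|\leq\sqrt N$.
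\end{lemma}

\begin{proof}
We take $N_0$ large. By Lemma~\ref{lem:subspace}, with high probability $\|p\|_1\leq CdN\leq e^N$ for all such $p$. Tile the plane by squares of side $1/(2000N)$. At most $CN^3$ of them meet $\{|y|\leq2\sqrt N\}$, and each contains a point $x_i$ with $J_i\geq N^{-3}$, except with probability $e^{-cN}$. With high probability they all do, and $|p(x_i)|\leq N^4$ at these points. For $2\leq|y|\leq\sqrt N$, Lemma~\ref{lem:growth}(a) allows us to apply Lemma~\ref{lem:sampling} to $P(z)=N^{-4}p(y+z/N)$, with $m=N/10$ and $A=20$. Thus $|p(y)|\leq CN^4\leq e^{\sqrt N}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:range}(i)]
Let the networks $\{s_j\}$ and $\{s'_l\}$ be centered at $0$ and $s$, with kernel spans $\VV$ and $\VV'$. Put $N=N_0\log d$, with $N_0$ so large that $N\geq64$, and assume $\delta\geq2\sqrt N$. Work on the event of Lemma~\ref{lem:event} for both networks. By homogeneity, $\|\cdot\|_\Pi$ is then a norm on $\VV$, and Lemma~\ref{lem:growth}(b) with $R=\sqrt N$ gives
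$$|p(y)|\leq e^{C\sqrt N}k(y)\|p\|_\Pi,\qquad p\in\VV,\quad|y|\geq\sqrt N.$$
Let $H$ be the half-plane of points closer to $0$ than to $s$, and let $H'$ be its complement. Choose bases $(p_j)$ of $\VV$ and $(p'_l)$ of $\VV'$ that are orthonormal for $\langle\cdot,\cdot\rangle_\Pi$. Since $\sum_jp_j(y)^2=\sup\{p(y)^2:p\in\VV,\|p\|_\Pi=1\}$, we have
$$\gamma^2:=\sum_j\|p_j\ii_{H'}\|_\Pi^2+\sum_l\|p'_l\ii_H\|_\Pi^2\leq e^{C\sqrt N}\left(\|k\ii_{H'}\|_\Pi^2+\|k_s\ii_H\|_\Pi^2\right).$$
Now $\|k\ii_{H'}\|_1=\|k_s\ii_H\|_1\leq Ce^{-\xi\delta/4}$. By \eqref{eq:levy}, $\gamma\leq\varepsilon$ with high probability once $\delta\geq C\sqrt N$.

Given $\Pi$, consider the centered Gaussian vectors
$$\big(W(p_j),W(p'_l)\big)_{j,l}\qquad\text{and}\qquad\big(W(p_j\ii_H),W(p'_l\ii_{H'})\big)_{j,l}.$$
Their covariances satisfy
\begin{align*}
\langle p_j,p'_l\rangle_\Pi&=\langle p_j\ii_{H'},p'_l\rangle_\Pi+\langle p_j,p'_l\ii_H\rangle_\Pi,\\
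\langle p_j\ii_H,p_l\ii_H\rangle_\Pi&=\ii(j=l)-\langle p_j\ii_{H'},p_l\rangle_\Pi,
\end{align*}
and similarly for $\VV'$. By Bessel's inequality, both covariance matrices are within $3\gamma$ of the identity in Frobenius norm. By Pinsker's inequality, both conditional laws are within an absolute multiple of $\gamma$ of the standard normal law in total variation.

One and the same linear map, depending on $\Pi$, sends the first vector to the values of $Z$ on the two networks and the second to $(W(k_{s_j}\ii_H),W(k_{s'_l}\ii_{H'}))_{j,l}$. The two blocks of the latter vector are unconditionally independent. Averaging over $\Pi$, the joint law of the networks is within $C_0\varepsilon$ of a product law. Each marginal law is then within $C_0\varepsilon$ of the corresponding factor, so $\beta_d(\delta)\leq3C_0\varepsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pred}(i)]
Given $\Pi$, the values $Z(s_j)$ and the errors $U_j$, the variable $Z(s)$ is normal with standard deviation $\sigma=\min_{p\in\VV}\|k_s-p\|_\Pi$. The conditional probability that $|\widehat Z-Z(s)|\leq x$ is therefore at most $x/\sigma$. Put
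$$N=N_0\max(\log d,\delta^2),\qquad\rho=\delta^2/N=e_d(\delta)^{1/3}/N_0.$$
It suffices to show that $\sigma\geq c\rho^3$ with high probability.

Enlarging $N_0$, we may assume that $\|k_s\|_\Pi\leq N-1$ and that the event of Lemma~\ref{lem:event} holds. Suppose $\sigma\leq1$, and let $p$ be a minimizer, so that $\|p\|_\Pi\leq N$. Then $p$ extends holomorphically to $\D(s,c\delta)$ with $|p|\leq e^{CN/\delta}$. This follows from Lemma~\ref{lem:growth}(c) with $R=\delta/5$ if $\delta\geq40$, and from Lemma~\ref{lem:growth}(a) otherwise. Define
$$P(z)={p(s+\rho z)-1\over\rho},\qquad f(z)={e^{-\xi\rho|z|}-1\over\rho}.$$
With $m=c\delta/\rho=cN/\delta$, we have $|P|\leq e^{Am}$ on $\D(0,m)$, where $A\geq1$ depends only on $\xi$. Also $m\geq8$ when $N_0$ is large.

The rescaled points $(J'_i,z_i)=(J_i/\rho^2,(x_i-s)/\rho)$ have the same law as $\Pi$, and
$$J'_i\,|f(z_i)-P(z_i)|\leq\sigma/\rho^3\qquad\text{for all }i.$$
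Tile the plane by squares $Q$ of side $h\leq1/(100A)$. The probability that some square contains no point $z_i$ with $J'_i\geq b/(1+|z_i|)$ is at most
$$\sum_Q\exp[-ch^2\{1+{\rm dist}(0,Q)\}/b],$$
which is below $\varepsilon$ for a small $b=b(h,\varepsilon)\leq1$. Assume that every square contains such a point, and suppose that $\sigma\leq hb\rho^3$. At these points, $|f-P|\leq h(1+|z_i|)$.

On $\R^2$, the function $f$ is $\xi$-Lipschitz, with $f(0)=0$. Hence Lemma~\ref{lem:sampling} applies to $P/(1+\xi)$. By Cauchy's estimates, the first and second derivatives of $P$ on $\D(0,1/2)$ are bounded in terms of $\xi$ alone. It follows that $|f-P|\leq C_1h$ on $[-1/4,1/4]^2$. For $z=(\sqrt h,0)$, we then get
$$2\xi e^{-\xi}\sqrt h\leq|f(z)+f(-z)-2f(0)|\leq|P(z)+P(-z)-2P(0)|+4C_1h\leq C_2h,$$
where $C_1$ and $C_2$ depend only on $\xi$. This is false if $h=h(\xi)$ is chosen small enough. Thus $\sigma>hb\rho^3$ with high probability.
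\end{proof}

\subsection{Accuracy of the predictor}

We use the notation of Section~\ref{subsec:predictor}.

\begin{lemma}[Approximating a distant kernel]\label{lem:cont}
For $m\geq1$ and $|s|=\delta\geq2$, there is a measurable function $g$ vanishing outside $S$ such that $|g|\leq e^m$ and $\int_{I^c}|k_s-k*g|\leq C(\delta^2/m)^3$. The constant depends only on $\xi$.
\end{lemma}

\begin{proof}
By the Hahn--Banach theorem, the infimum of the integral over such $g$ equals
$$\sup_F\Big\{v(s)-e^m\int_S|v|\Big\},\qquad v=k*F,$$
where $F$ ranges over functions with $|F|\leq1$ that vanish on $I$. These $v$ are uniformly bounded and uniformly Lipschitz. We need only consider those with $\int_S|v|\leq Ce^{-m}$, which implies $\sup_S|v|\leq Ce^{-m/3}$. With $\rho=\delta^2/m$, we must show that $|v(s)|\leq C\rho^3$. We may assume that $\rho$ is below a small constant.

\smallskip
\emph{Step 1: smallness in an additional variable.} Let $\psi(u)=e^{-\xi\sqrt u}$, with the principal square root. As $F=0$ on $I$, the function
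$$V(x,u)=\int\psi\{(x_1-y_1)^2+(x_2-y_2)^2+u\}F(y)\,\dd y$$
is holomorphic and bounded by $C$ for complex $|x|_\infty,|u|\leq c_0$, where $c_0$ is a small absolute constant. It extends $v=V(\cdot,0)$. The two-constants theorem in a disc slit along a real radius, applied first in $x_1$ and then in $x_2$, gives $|v|\leq Ce^{-cm}$ on $\D(0,c_0/2)$.

Differentiating $4u\psi''+2\psi'=\xi^2\psi$ shows that, in the plane and away from the origin,
$$(\xi^2-\Delta)\psi^{(j)}(|x|^2)=(4j-2)\psi^{(j+1)}(|x|^2).$$
Therefore $\partial_u^jV(x,0)=(\xi^2-\Delta)^jv(x)/\prod_{i=0}^{j-1}(4i-2)$. The denominator is at least $j!$ in modulus. By Cauchy's estimates, the numerator is at most $C^{j+1}(2j)!\,e^{-cm}$ on $\D(0,c_0/4)$. Summing the Taylor series in $u$, we find $c_1\in(0,1)$ such that
\begin{equation}\label{eq:small}
|V(x,u)|\leq Ce^{-cm},\qquad|x|_\infty,|u|\leq c_1.
\end{equation}

\emph{Step 2: a path from the origin to $s$.} For $\re t>0$, put $\kappa=\delta^2/(\delta^2+t^2)$ and
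$$q_t(y)=(1-\kappa)|y|^2+\kappa|y-s|^2,\qquad\Gamma(t)=\int\psi\{q_t(y)\}F(y)\,\dd y.$$
Either $\kappa\in(0,1)$, or $\kappa$ is not real. In the latter case, $q_t(y)$ is real only if $|y|=|y-s|$, and it is then positive. So $q_t(y)\notin(-\infty,0]$ in both cases. With $a=\re\kappa$,
$$\re q_t(y)=|y-as|^2+a(1-a)\delta^2\geq|y-as|^2-|\kappa t|^2.$$
Since $|\psi(q)|\leq\psi\{(\re q)_+\}$, the function $\Gamma$ is holomorphic and $|\Gamma(t)|\leq C(1+|\kappa t|^2)$. Let $B(t)=(\delta^2+t^2)^2/(\delta+t)^4$. On $\re t>0$, we have $|B|\leq1$ and $|B\kappa^2|\leq1$, while $B\geq1/4$ on the positive axis. Thus
\begin{equation}\label{eq:global}
|B(t)\Gamma(t)|\leq C(1+|t|^2),\qquad\re t>0.
\end{equation}
For real $t\geq t_0:=\delta^2/\sqrt{c_1}$, we have $\Gamma(t)=V\{\kappa s,\kappa(1-\kappa)\delta^2\}$, and \eqref{eq:small} gives
\begin{equation}\label{eq:ray}
|\Gamma(t)|\leq Ce^{-cm},\qquad t\geq t_0.
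\end{equation}

\emph{Step 3: expansion at $s$.} Let $\re t>0$ and $|t|\leq1$. Write $r=|y-s|$ and $q_t(y)=r^2+w$, where $w=\kappa t^2\ell(y)$ and $\ell(y)=1+2s\cdot(y-s)/\delta^2$. Here $|\ell|\leq1+r$, $|\kappa|\leq4/3$ and $|\kappa-1|\leq|t|^2/3$. Consider the remainder $\psi(r^2+w)-\psi(r^2)-w\psi'(r^2)$.

If $r\geq4|t|$, then $|w|\leq r^2/2$, and Taylor's formula bounds the remainder by $C|t|^4(1+r)^3r^{-3}e^{-\xi r/2}$. If $r<4|t|$, then $|w|\leq C|t|^2$, and the remainder is at most $C(|t|+|t|^2/r)$. Each bound has integral at most $C|t|^3$ over its region. The number $b=\int\ell(y)\psi'(r^2)F(y)\,\dd y$ satisfies $|b|\leq C$, and we obtain
\begin{equation}\label{eq:expansion}
|\Gamma(t)-v(s)-bt^2|\leq C|t|^3.
\end{equation}

\emph{Step 4: propagation.} Let $A=|v(s)|+|b|\rho^2+\rho^3$, and consider
$$H(t)={B(t)\Gamma(t)\over A(1+t/\rho)^3}.$$
By \eqref{eq:expansion} for $|t|\leq1$ and \eqref{eq:global} for $|t|\geq1$, we have $|H|\leq C$ on $\re t>0$. By \eqref{eq:ray}, $|H|\leq Ce^{-cm}$ on $[t_0,\infty)$. In the half-plane slit along this ray, the harmonic measure of the ray at $t\in(0,t_0)$ is $(2/\pi)\arcsin(t/t_0)\geq ct/\delta^2$. Hence $|H(t)|\leq Ce^{-ct/\rho}$ for $0<t\leq1$, and \eqref{eq:expansion} gives
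$$|v(s)+bt^2|\leq CA(1+t/\rho)^3e^{-ct/\rho}+Ct^3.$$
Use this at $t=K\rho$ and $t=2K\rho$, with $K\geq1$, and solve for $v(s)$ and $b\rho^2$. The result is $A\leq CK^3(Ae^{-cK}+\rho^3)$. Fix $K$ with $CK^3e^{-cK}\leq1/2$. For $\rho\leq1/(2K)$, we conclude that $|v(s)|\leq A\leq C\rho^3$.
\end{proof}

\begin{lemma}[Recovering the noise near the stations]\label{lem:local}
There is a constant $d_0$ such that, if $d\geq d_0$ and $f$ is bounded by $M$ and $M$-Lipschitz on $I$, then $|T(f)-W(f\ii_I)|\leq CMd^{-1/120}$ with high probability.
\end{lemma}

\begin{proof}
Since $\|k_x-k_{x'}\|_1\leq C|x-x'|$, the error $Y(g)-W(k*g)$ is the sum of a centered Cauchy variable and a centered normal variable, both of scale at most $C\|g\|_\infty/\sqrt d$. Thus
\begin{equation}\label{eq:quad}
\Pr\{|Y(g)-W(k*g)|>x\}\leq{C\|g\|_\infty\over x\sqrt d},\qquad x>0.
\end{equation}
Let $X_Q=W(\ii_Q)$, $g_Q=\ii_SL\Psi_Q$ and $r_Q=k*(\ii_{S^c}L\Psi_Q)$. By \eqref{eq:L},
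$$\widehat X_Q-X_Q=\{Y(g_Q)-W(k*g_Q)\}+W(\Psi_Q-\ii_Q)-W(r_Q).$$
There are at most $h^{-2}$ squares. We have $\|g_Q\|_\infty\leq Ch^{-12}$, $d^{-1/2}\leq Ch^{15}$ and $\|\Psi_Q-\ii_Q\|_1\leq Ch^3$. By a union bound, the first two terms are at most $Ch$ for all $Q$, with high probability. Outside $S$, we may move the derivatives in \eqref{eq:L} onto $k$, which gives $|L\Psi_Q|\leq Ch^2k$ there. So $|r_Q|\leq Ch^2\,k*k$, and
$$\mathrm E\Big\{\sum_QW(r_Q)^2\,\Big|\,\Pi\Big\}\leq Ch^2\|k*k\|_\Pi^2.$$
By \eqref{eq:levy} and Markov's inequality, we conclude that $\max_Q|\widehat X_Q-X_Q|\leq Ch$ with high probability. For $d\geq d_0$, this bound is at most $\sqrt h/2$.

On this event, $\eta(\widehat X_Q)=\eta(X_Q)=0$ unless $|X_Q|>\sqrt h/2$. The $X_Q$ are independent Cauchy variables of scale $h^2$, so the expected number of such squares is at most $Ch^{-1/2}$. As $\eta$ is $1$-Lipschitz, $\sum_Q|\eta(\widehat X_Q)-\eta(X_Q)|\leq C\sqrt h$ with high probability.

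Next, the variables $X_Q-\eta(X_Q)$ are independent and symmetric, with variance $\mathrm E\min(X_Q^2,h)\leq Ch^{5/2}$. Hence $\sum_Qf(y_Q)\{X_Q-\eta(X_Q)\}$ has standard deviation at most $CMh^{1/4}$. Finally, $\sum_Qf(y_Q)X_Q-W(f\ii_I)$ is Cauchy with scale at most $Mh$. The total error is at most $CMh^{1/4}\leq CMd^{-1/120}$ with high probability.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pred}(ii)]
If $d$ is below a constant or $\delta^2\geq\log d$, then $e_d(\delta)\geq c$ and $\widehat Z=0$ suffices. Otherwise, take $m=(\log d)/240$ and $g$ from Lemma~\ref{lem:cont}, and put $f=k_s-k*g$. This function is bounded by $Ce^m$ and is $Ce^m$-Lipschitz. The predictor \eqref{eq:predictor} satisfies
$$\widehat Z-Z(s)=\{Y(g)-W(k*g)\}+\{T(f)-W(f\ii_I)\}-W(f\ii_{I^c}).$$
By \eqref{eq:quad} and Lemmas~\ref{lem:local} and~\ref{lem:cont}, with high probability its error is at most
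\[
C\{e^md^{-1/2}+e^md^{-1/120}+(\delta^2/m)^3\}\leq Ce_d(\delta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:range}(ii)]
Take the grid and the predictor of Proposition~\ref{prop:pred}(ii) with $\tau=0$, and let the second network be $\{s\}$. If $2\leq\delta\leq c\sqrt{\log d}$ with $c$ small, the event $\{|\widehat Z-Z(s)|\leq\varepsilon\|k\|_1\}$ has probability at least $1-\varepsilon$ under the joint law. Under the product law, its probability is at most $\varepsilon$, because the density of $Z(s)$ is bounded by $1/(\pi\|k\|_1)$. Hence $\beta_d(\delta)\geq1-2\varepsilon$.
\end{proof}

\end{document}
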